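\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\E{\mathop{\mathrm{E}}\nolimits}
\def\var{\mathop{\mathrm{var}}}
\def\K{\mathcal{K}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Twice the Entropy: \\ Universal Source Coding for Unordered Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varshney and Goyal showed that $n$ unordered letters can be coded with $n+o(n)$ bits over any universally encodable class of memoryless sources. This paper measures universal codes against the entropy $H$ of the multiset itself. For memoryless sources on the positive integers with nonincreasing probabilities, one code for each $n$ attains
$2H+2\sqrt{H/(\pi e)}+\frac14\log H+O(\log\log H)$
nats on average, uniformly in $n$ and in the source. None of the three coefficients can be lowered, and a series test decides which nondecreasing remainders are achievable. The same code handles arbitrary marginals and arbitrary dependence. In that case $H$ is the multiset entropy of the memoryless source given by the least concave majorant of the average distribution function, and the second coefficient is slightly larger and again optimal. In the setting of Varshney and Goyal, the length is $o(n)$. Finally, around each fixed nonincreasing distribution of finite positive entropy, the local minimax redundancy is determined to within $o(H)$.
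\end{abstract}

\begin{IEEEkeywords}
least concave majorant, lossless coding, monotone distributions, multisets, types, universal coding
\end{IEEEkeywords}

\bigskip
\noindent ``Order is Heaven's first law; and this confest, / Some are, and must be, greater than the rest.''\\
\hspace*{\fill}\emph{--- Alexander Pope, An Essay on Man, Epistle IV}

\section{Introduction}
How much longer is the description of a histogram when nobody knows the distribution that produced it? Consider the number of heads in $n$ tosses of a coin. If the bias is known, about $\frac12\log n$ nats suffice, because the count stays within about $\sqrt n$ of its mean. If the bias is unknown, writing down the count takes about $\log n$ nats. Ignorance doubles the length. A table of word frequencies or a list of vertex degrees raises the same question with no bound on the number of bins.

Varshney and Goyal~\cite{VG} found this doubling for finite alphabets. For countable alphabets, their universal coding theorem~\cite[Theorem~4]{VG} gives $n+o(n)$ bits for every memoryless class satisfying Kieffer's condition~\cite{Kieffer}. The leading $n$ can be removed with known tools. The multiset entropy of a finite-entropy memoryless source is $o(n)$, as for any random walk on an abelian group~\cite{KV}, and types have the same redundancy as sequences~\cite{AJOS}. Later work gives redundancy rates for classes defined by an envelope~\cite{BGG,AJOS,BBG} or by monotonicity~\cite{FSW,Shamir}. Those rates are expressed through the envelope, the alphabet size, the tail, or the sequence entropy. The multiset entropy of the actual source may lie anywhere between zero and the order of $n$, and it is the natural target for a multiset code.

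We determine how closely that target can be approached. For all memoryless sources on the positive integers with nonincreasing probabilities, one code has expected length at most
\begin{equation}\label{eq:headline}
2H+2\sqrt{\frac{H}{\pi e}}+\frac14\log H+(1+\epsilon)\log\log H+O_\epsilon(1)
\end{equation}
nats, where $H\ge3$ is the multiset entropy and $\epsilon>0$ is fixed. The constant depends on neither $n$ nor the source. With $\epsilon=0$ the statement is false. A companion bound, equally sharp, covers every joint distribution of $n$ positive integers, with $H$ computed from a monotone version of the average marginal. It implies the achievability theorem of~\cite{VG} with $o(n)$ in place of $n+o(n)$.

\subsection{Notation and Formalism}
The letters $X_1,\ldots,X_n$ are positive integers, and $n$ is known to the decoder. Their multiset is identified with the count vector $N=(N_1,N_2,\ldots)$. It lies in $\K_n$, the set of sequences of nonnegative integers with sum $n$. The \emph{average marginal} is $p_i=\frac1n\sum_t\Pr[X_t=i]$, and $\lambda_i=np_i=\E N_i$. A sequence is \emph{monotone} if it is nonincreasing. We write $H(p)$ for the entropy of $p$, and $H_n(p)$ for the entropy of $N$ when the letters are i.i.d.\ with distribution $p$.

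Logarithms are natural. A \emph{code} is a function $\ell_n$ on $\K_n$ with $\sum_xe^{-\ell_n(x)}\le1$; passing to a binary prefix code costs less than one bit. Codes $\ell^{(j)}$ can be \emph{mixed} with weights $w_j$ of sum at most one, giving a code no longer than $\ell^{(j)}+\log(1/w_j)$ for every $j$. The symbol $C$ denotes a positive constant that may change between occurrences. It is absolute unless subscripts show a dependence.

Two constants recur:
\[
a=\frac1{2\pi e}=0.05854\ldots,\qquad
\tau=\sum_{k\ge1}\tau_k=0.06231\ldots,\quad\text{where }\tau_k=\frac{k^{k-1}a^k}{k!}.
\]
Since $k!\ge e(k/e)^k$, we have $k\tau_k\le(2\pi)^{-k}/e$.

\subsection{Outline}
Section~\ref{sec:trend} splits a histogram into a monotone trend and fluctuations around it. Section~\ref{sec:known} estimates the multiset entropy of a known source. Section~\ref{sec:universal} contains the main result, with achievability in Theorem~\ref{thm:ach} and the converse in Theorem~\ref{thm:conv}. Section~\ref{sec:local} finds which individual monotone sources require the factor two. Section~\ref{sec:conclusion} discusses related work and summarizes.

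\section{Separating Trend and Fluctuation}\label{sec:trend}
Let $x$ be a summable nonnegative sequence. Take the least concave majorant of the partial sums $k\mapsto x_1+\cdots+x_k$, $k\ge0$, and let $\bar x$ be its sequence of increments. Then $\bar x$ is monotone and has the same sum as $x$. If $x$ is monotone, then $\bar x=x$. For a histogram, $\bar N/n$ is the Grenander estimator~\cite{JW}.

Our codes charge for the trend $\bar N$. The expected charge is controlled by a form of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Let $u$ be continuous, concave and nondecreasing on $[0,\infty)$, with $u(0)=0$ and $u(x)/x\to0$ as $x\to\infty$. For any joint distribution of the letters,
$\E\sum_iu(\bar N_i)\le\sum_iu(\bar\lambda_i)$.
\end{lemma}
\begin{IEEEproof}
A line lies above the partial sums exactly when it lies above their concave majorant. Hence, for $t>0$,
\[
\sum_i(\bar x_i-t)_+=\sup_{k\ge0}\,(x_1+\cdots+x_k-kt).
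\]
It follows that $\E\sum_i(\bar N_i-t)_+\ge\sum_i(\bar\lambda_i-t)_+$. Subtracting both sides from $n$ gives the claim for $u(x)=\min(x,t)$. A general $u$ equals $\int\min(x,t)\,\nu(dt)$ for the nonnegative measure $\nu=-du'$.
\end{IEEEproof}

We must also count the histograms that share a trend. Call a word $(x_1,\ldots,x_k)$ of mean $\sigma>0$ a \emph{block} if $x_1+\cdots+x_j<\sigma j$ for $0<j<k$. Given a finitely supported $x$, delete its trailing zeros and cut it wherever the partial sums touch their majorant. This writes $x$ uniquely as a concatenation of blocks with nonincreasing means, and every such concatenation occurs. On each block, $\bar x$ equals the mean of the block.

The following is a form of Spitzer's identity~\cite{Spitzer}; see~\cite{AP} for a treatment with ties. We include the proof.

\begin{lemma}\label{lem:spitzer}
Let $f$ and $F$ be real functions vanishing at zero. Put $W(x)=\exp\sum_i[f(x_i)-F(\bar x_i)]$ and $Z_n=\sum_{x\in\K_n}W(x)$, with $Z_0=1$. Then, coefficientwise in $[0,\infty]$,
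\[
\sum_{n\ge0}Z_nz^n=\exp\Big(\sum_{m\ge1}b_mz^m\Big),\qquad
b_m=\sum_{k\ge1}\frac{e^{-kF(m/k)}}{k}\sum_{x_1+\cdots+x_k=m}e^{\sum_if(x_i)} .
\]
\end{lemma}
\begin{IEEEproof}
Give a word of length $k$ and mean $\sigma$ the weight $z^{k\sigma}\exp[\sum_if(x_i)-kF(\sigma)]$. Let $A_\sigma$ be the total weight of the blocks of mean $\sigma$. By the block decomposition, the left side equals
\[
\prod_\sigma(1-A_\sigma)^{-1}=\exp\sum_\sigma\sum_{r\ge1}A_\sigma^r/r .
\]
For a word of length $k$ and mean $\sigma$, let $r$ be the number of $j\in\{0,\ldots,k-1\}$ at which $x_1+\cdots+x_j-\sigma j$ is maximal. Rotating the word changes neither $r$ nor the weight. Exactly $r$ of the $k$ cyclic shifts give a concatenation of blocks of mean $\sigma$, and each of these has $r$ blocks. Thus $1/r$ times the weight of the $r$-block concatenations of length $k$ equals $1/k$ times the weight of all words with these values of $k$, $\sigma$ and $r$. Sum over $r$, $k$ and $\sigma$.
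\end{IEEEproof}

\section{Lossless Coding with a Known Distribution}\label{sec:known}
Let $\pi_\lambda$ be the Poisson distribution with mean $\lambda$, and let $h(\lambda)$ be its entropy. Let
$g(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$
be the largest entropy of a nonnegative integer with mean $\lambda$. We use the standard expansion~\cite{ALY}
\begin{equation}\label{eq:hasym}
2h(\lambda)=\log(\lambda/a)+O(1/\lambda),\qquad\lambda\ge1 .
\end{equation}
The factor two in (\ref{eq:headline}) reflects the fact that $2h$ exceeds $g$ at every positive mean.

\begin{lemma}\label{lem:poisson}
The function $h$ is concave and increasing, and for $\lambda>0$,
\begin{equation}\label{eq:hlower}
\max_k\pi_\lambda(k)\le(2e\lambda)^{-1/2},\qquad
2h(\lambda)\ge\log(2e\lambda),\qquad
h(\lambda)\ge\lambda\log(e/\lambda).
\end{equation}
Moreover, there is a constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:gap}
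2h(\lambda)-g(\lambda)\ge
\begin{cases}\frac12\lambda\log(e/\lambda),&\lambda\le1,\\ c_0,&\lambda\ge1.\end{cases}
\end{equation}
\end{lemma}
\begin{IEEEproof}
With $Y\sim\pi_\lambda$, we have $h(\lambda)=\lambda\log(e/\lambda)+\E\log Y!$. This gives the last bound in (\ref{eq:hlower}). It also gives
\[
h''(\lambda)=-\frac1\lambda+\E\log\frac{Y+2}{Y+1}\le-\frac1\lambda+\E\frac1{Y+1}<0 .
\]
A nonnegative strictly concave function on $[0,\infty)$ is increasing.

The maximum of $\sqrt\lambda\,\pi_\lambda(k)$ over $\lambda$ is $((k+\frac12)/e)^{k+1/2}/k!$. This is nonincreasing in $k$, because $\int_{k+1/2}^{k+3/2}\log t\,dt\le\log(k+1)$. Its value at $k=0$ proves the first bound in (\ref{eq:hlower}), and the first implies the second.

For $\lambda\le1$, combine (\ref{eq:hlower}) with $g(\lambda)\le\lambda\log(e/\lambda)+\lambda^2/2$. For $\lambda\ge1$, we have $g(\lambda)<\log(e(1+\lambda))\le2h(\lambda)$. The difference $2h-g$ is continuous and tends to $\log2\pi$, so it is bounded away from zero on $[1,\infty)$.
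\end{IEEEproof}

The counts of a multiset behave like independent Poisson variables with one linear constraint. The next lemma makes this precise, using the concavity of the entropy of a random walk~\cite{KV}.

\begin{lemma}\label{lem:entropy}
For every distribution $p$ and every $n\ge1$,
\[
\sum_{i\ge1}h(np_i)-h(n)\le H_n(p)\le\sum_{i\ge2}\min\Big\{g(np_i),\ \frac12\log\frac{np_i+1/12}{a}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
The counts $N_i$, $i\ge2$, determine $N$. Each has mean $np_i$ and variance at most $np_i$. The upper bound follows from the maximum-entropy bounds for integer variables~\cite{CT}.

For the lower bound we may assume $H(p)<\infty$, since $H_n(p)\ge H(p)$. Let $S_m$ be the count vector of the first $m$ letters of an i.i.d.\ sequence. Then $H_{m+1}(p)-H_m(p)=I(X_1;S_{m+1})$, which is nonincreasing in $m$ by data processing. So $H_m(p)$ is concave in $m$. Take an independent $Y\sim\pi_n$. The vector $S_Y$ has independent Poisson entries and determines $Y$. Therefore
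$\sum_ih(np_i)=h(n)+\E H_Y(p)\le h(n)+H_n(p)$.
\end{IEEEproof}

\section{Universal Lossless Coding}\label{sec:universal}
We now withhold the distribution from both encoder and decoder. For a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ and $\kappa\in\{a,\tau\}$, define
\[
\Phi_\kappa(H)=2H+\sqrt{8\kappa H}+\omega(H^{1/4}).
\]
Note that $\sqrt{8a}=2/\sqrt{\pi e}$. We will see that this length is achievable, up to an additive constant, exactly when $\sum_je^{-\omega(j)}$ converges.

\subsection{Universal Achievability}
The basic code charges slightly more than $2h(\bar x_i)$ for bin $i$. A second version adds a penalty for departures of $x$ from its trend. We treat the two together. For $\varepsilon\in\{0,c_0\}$ and $0<s\le\frac12$, put
\[
f(x)=\varepsilon(\sqrt{x+9}-3),\qquad
d(x)=\frac{\varepsilon x}{2(x+9)^{3/2}},\qquad
F=2(1+s)h+f-d .
\]
With $W$ and $Z_n$ as in Lemma~\ref{lem:spitzer}, the code is $\ell_n^{s,\varepsilon}(x)=\log Z_n-\log W(x)$.

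Writing $y=x+9$ and $z=\lambda+9$, we have
\begin{equation}\label{eq:tangent}
f(\lambda)+f'(\lambda)(x-\lambda)-f(x)
=\frac{\varepsilon(\sqrt y-\sqrt z)^2}{2\sqrt z}
\le\frac{\varepsilon(x-\lambda)^2}{2z^{3/2}} .
\end{equation}
The main step is to bound the normalizing constant uniformly in $n$ and $s$.

\begin{lemma}\label{lem:Z}
Let $\kappa=\tau$ if $\varepsilon=0$, and $\kappa=a$ if $\varepsilon=c_0$. For all $n\ge1$ and $0<s\le\frac12$,
\[
\log Z_n\le\frac\kappa s-2(1+s)h(n)+C .
\]
\end{lemma}
\begin{IEEEproof}
Write $b_m=\sum_kb_{k,m}$ and $\lambda=m/k$. Then
\[
b_{k,m}=\frac1{m+k}\binom{m+k}{k}\,e^{-2(1+s)kh(\lambda)+kd(\lambda)}\,\theta_{k,m},
\]
where $\theta_{k,m}$ is the average of $\exp[\sum_if(x_i)-kf(\lambda)]$ over the $\binom{m+k-1}{m}$ words of length $k$ and sum $m$. By concavity, $\theta_{k,m}\le1$.

\emph{Step 1: Individual coefficients.}
We have $\binom{m+k}k\le e^{kg(\lambda)}$ and $d(\lambda)\le\frac{c_0}6\min(\lambda,1)$. For $k>m$, (\ref{eq:gap}) gives $b_{k,m}\le k^{-1}(m/ek)^{m/3}$. Comparison with an integral yields
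\begin{equation}\label{eq:sparse}
\sum_{k>m}b_{k,m}\le\frac3me^{-m/3}.
\end{equation}
For $k\le m$, use (\ref{eq:gap}) together with $kh(m/k)\ge h(m)\ge\frac12\log m$ to get
\begin{equation}\label{eq:dense}
b_{k,m}\le m^{-1-s}e^{-c_0k/2}\,\theta_{k,m}.
\end{equation}
Together these show that $b_m\le Cm^{-1-s}$.

\emph{Step 2: The sum $B=\sum_mb_m$ is at most $\kappa/s+C$.}
By (\ref{eq:sparse}), the pairs with $k>m$ contribute at most $C$.

First let $\varepsilon=0$. By (\ref{eq:dense}), the pairs with $k\le m\le k^2$ contribute at most $\sum_ke^{-c_0k/2}(1+\log k)\le C$. For $m>k^2$, we have
\[
\frac1{m+k}\binom{m+k}k\le\frac{m^{k-1}}{k!}e^{k^2/m},\qquad
e^{-2kh(\lambda)}\le\Big(\frac a\lambda\Big)^ke^{Ck^2/m},\qquad
e^{-2skh(\lambda)}\le\lambda^{-sk},
\]
where the last two bounds follow from (\ref{eq:hasym}) and (\ref{eq:hlower}). Hence
\[
\sum_{m>k^2}b_{k,m}\le\sum_{m>k^2}\frac{k\tau_k}m\Big[\Big(\frac km\Big)^{sk}+\frac{Ck^2}m\Big]\le\frac{\tau_k}s+Ck\tau_k .
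\]
Summing over $k$ gives $B\le\tau/s+C$.

Now let $\varepsilon=c_0$. For $k=1$, we have $b_{1,m}\le am^{-1-s}(1+Cm^{-1/2})$, and these terms sum to at most $a/s+C$. Suppose $2\le k\le m$. In a uniformly chosen word of length $k$ and sum $m$, the most likely value of $x_1$ is zero. Its probability is $(k-1)/(m+k-1)\le1/\lambda$. Sum (\ref{eq:tangent}) over the entries of the word and keep only the term for $x_1$. This gives
\[
\theta_{k,m}\le\frac1\lambda\Big[1+\int_0^\infty\exp\Big(-\frac{c_0(\sqrt y-\sqrt z)^2}{2\sqrt z}\Big)dy\Big]
\le\frac{Cz^{3/4}}\lambda\le C\lambda^{-1/4}.
\]
Here the sum over values of $x_1$ was compared with the integral of a unimodal function bounded by one. By (\ref{eq:dense}), these pairs contribute at most
$C\sum_ke^{-c_0k/2}\sum_{m\ge k}m^{-1}(k/m)^{1/4}\le C$.
Thus $B\le a/s+C$.

\emph{Step 3: Fixing the total count.}
Lemma~\ref{lem:spitzer} gives
\[
\sum_{j\ge0}Z_j=e^B,\qquad nZ_n=\sum_{m=1}^nmb_mZ_{n-m}.
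\]
Since $mb_m\le Cm^{-s}\le C$, we first obtain $Z_j\le Ce^B/j$ for all $j\ge1$. Now split the recursion at $m=n/2$. The terms with $m\ge n/2$ total at most $Cn^{-s}e^B$. The others total at most $Ce^Bn^{-1}\sum_{m<n/2}m^{-s}\le Cn^{-s}e^B$. So $Z_n\le Cn^{-1-s}e^B$. The lemma follows because $2h(n)\le\log n+C$.
\end{IEEEproof}

The best value of $s$ depends on the unknown entropy. Mixing over a grid of values gives the achievability theorem.

\begin{thm}\label{thm:ach}
Suppose $\sum_{j\ge0}e^{-\omega(j)}<\infty$. There are codes $\ell_n$ and a constant $C_\omega$ such that the following hold for every $n$.
\begin{enumerate}
\item[(i)] For every joint distribution of the letters, with average marginal $p$,
\[
\E\ell_n(N)\le\Phi_\tau\big(H_n(\bar p)\big)+C_\omega .
\]
\item[(ii)] If the letters are pairwise independent and $p$ is monotone, then
\[
\E\ell_n(N)\le\Phi_a\big(H_n(p)\big)+C_\omega .
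\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $H=H_n(\bar p)$, which we may assume finite. For (i), take $\varepsilon=0$. Lemmas~\ref{lem:Z}, \ref{lem:jensen} and~\ref{lem:entropy}, in that order, give
\begin{equation}\label{eq:linear}
\E\ell_n^{s,\varepsilon}(N)\le2(1+s)\Big[\sum_ih(\bar\lambda_i)-h(n)\Big]+\frac\kappa s+C\le2(1+s)H+\frac\kappa s+C .
\end{equation}

For (ii), take $\varepsilon=c_0$ and put $u=f-d$. The length now has the extra term $\sum_i[u(\bar N_i)-f(N_i)]$, and we show that its mean is nonpositive. With $y=x+9\ge9$,
\[
u''(x)=\varepsilon\Big[-\tfrac14y^{-3/2}-\tfrac38y^{-5/2}+\tfrac{135}8y^{-7/2}\Big]<0 .
\]
Also $u(0)=0$ and $u'(\infty)=0$, so Lemma~\ref{lem:jensen} applies to $u$. Since $\lambda$ is monotone, it gives $\E\sum_iu(\bar N_i)\le\sum_iu(\lambda_i)\le n$. Pairwise independence gives $\var N_i\le\lambda_i$, so (\ref{eq:tangent}) implies $\E f(N_i)\ge f(\lambda_i)-d(\lambda_i)=u(\lambda_i)$. Thus (\ref{eq:linear}) holds here too, with $\kappa=a$ and $\bar p=p$.

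Finally, mix over both values of $\varepsilon$ and over $s_j=\sqrt{\kappa/2}\,(j+1)^{-2}$, $j\ge0$, with weights proportional to $e^{-\omega(j)}$. For $j=\lfloor H^{1/4}\rfloor$,
\[
2s_jH+\frac\kappa{s_j}=\sqrt{8\kappa H}+\sqrt{2\kappa}\Big(j+1-\frac{\sqrt H}{j+1}\Big)^2\le\sqrt{8\kappa H}+4\sqrt{2\kappa}.
\]
Selecting this component costs at most $\omega(H^{1/4})+C_\omega$.
\end{IEEEproof}

The choice $\omega(x)=\log(1+x)+(1+\epsilon)\log\log(e+x)$ gives (\ref{eq:headline}). The trend $\bar p$ in part (i) cannot be replaced by $p$. Indeed, all point masses have zero entropy, and they cannot all receive codewords of bounded length.

We return to the setting of~\cite[Theorem~4]{VG}. For a class of finite-entropy memoryless sources on a countable alphabet, Kieffer's condition~\cite{Kieffer,BGG} says that one distribution $Q$ satisfies $\sum_ip_i\log(1/Q_i)<\infty$ for every $p$ in the class.

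\begin{cor}
For any class satisfying Kieffer's condition, there are codes with $\E\ell_n(N)=o(n)$ for every $p$ in the class. This remains true under arbitrary dependence among letters that have marginal $p$.
\end{cor}
\begin{IEEEproof}
We may take $Q$ positive and number the letters so that $Q$ is monotone. Then $Q_i\le1/i$, so $\sum_ip_i\log i<\infty$. The distribution function of $\bar p$ lies above that of $p$, so $\sum_i\bar p_i\log i<\infty$ too. Hence $H(\bar p)$ and $\sum_ig(\bar p_i)$ are finite. Each ratio $g(n\bar p_i)/n$ decreases to zero. Lemma~\ref{lem:entropy} and dominated convergence give $H_n(\bar p)=o(n)$. Apply part (i) with $\omega(x)=x$.
\end{IEEEproof}

\subsection{Unattainability of Shorter Lengths}
For the converse, we integrate Kraft's inequality over all finitely supported sources at once. The number of letters is allowed to vary, and this variation produces the square-root term.

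\begin{thm}\label{thm:conv}
Suppose $\sum_{j\ge0}e^{-\omega(j)}=\infty$. Then no codes $\ell_n$ and constant $C_\omega$ satisfy part (i) of Theorem~\ref{thm:ach} for all $n$, and none satisfy part (ii). This is so even if the bounds are required only for i.i.d.\ sources with finite support.
\end{thm}
\begin{IEEEproof}
Assume that one of the two bounds holds. In case (i), let $\kappa=\tau$ and $D_K=[1,\infty)^K$. In case (ii), let $\kappa=a$ and let $D_K$ be the monotone part of $[1,\infty)^K$.

\emph{Step 1: An integrated Kraft inequality.}
For $y\in D_K$ with $\sum_iy_i<n$, let $P_y$ be the law of $N$ for the i.i.d.\ source
\[
p=\Big(1-\sum_i\frac{y_i}n,\ \frac{y_1}n,\ \ldots,\ \frac{y_K}n,\ 0,\ \ldots\Big).
\]
We claim that, for each $x\in\K_n$,
\begin{equation}\label{eq:dirichlet}
\sum_{K\ge1}\int P_y(x)\,dy\le2 .
\end{equation}
Let $J+1$ be the last index at which $x$ is nonzero. Only $K=J+t$ with $t\ge0$ contribute. Fix the last $t$ coordinates of $y$, with sum $T<n$. Dirichlet's integral bounds the integral over the first $J$ coordinates by
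\[
\frac{n^Jn!}{(n+J)!}\Big(1-\frac Tn\Big)^{n+J}\le e^{-T}.
\]
Integrating over $[1,\infty)^t$ gives $e^{-t}$, and $\sum_{t\ge0}e^{-t}<2$. This proves (\ref{eq:dirichlet}).

Define
\[
V(y)=\sum_{i=1}^K\log\frac{\bar y_i+1/12}a .
\]
Restrict to $K\le M$ and $\max_iy_i\le M$, and take $n>M^2+M$. Then $p_1$ is the largest probability, so $n\bar p=(np_1,\bar y)$. Lemma~\ref{lem:entropy} gives $H_n(\bar p)\le V(y)/2$. By Jensen's inequality and the assumed bound,
\[
\sum_xP_y(x)e^{-\ell_n(x)}\ge\exp\big[-\Phi_\kappa(V(y)/2)-C_\omega\big].
\]
Integrate over $y$, sum over $K$, and use (\ref{eq:dirichlet}) and Kraft's inequality. Letting $M\to\infty$ yields
\begin{equation}\label{eq:kraft}
\int\exp\big[-2\sqrt{\kappa V}-\omega\big((V/2)^{1/4}\big)\big]\,\mu(dV)\le2e^{C_\omega},
\end{equation}
where $\mu$ is the image under $V$ of the measure $e^{-V(y)}dy$ on $\bigcup_KD_K$.

\emph{Step 2: The measure $\mu$.}
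Almost every $y$ splits uniquely into blocks with strictly decreasing means. Case (ii) is the case in which all blocks have length one. The vectors in $[1,\infty)^k$ with mean in $d\sigma$ have volume $k^k(\sigma-1)^{k-1}d\sigma/(k-1)!$. For almost every such vector, exactly one of its $k$ rotations is a block. So the blocks have volume $k^k(\sigma-1)^{k-1}d\sigma/k!$.

Such a block contributes $v=k\log((\sigma+1/12)/a)$ to $V$. Multiplying its volume by $e^{-v}$ and changing variables gives the density
\[
\rho_k(v)=\tau_k\,(1-Ae^{-v/k})^{k-1}\,\mathbf 1\{v>k\log A\},\qquad A=\frac{13}{12a}<e^3 .
\]
Put $\rho=\sum_k\rho_k$ in case (i), and $\rho=\rho_1$ in case (ii). Any $r$ blocks with distinct means have exactly one decreasing arrangement. Therefore $\mu$ has density $\sum_{r\ge1}\rho^{*r}/r!$, where $*$ denotes convolution.

In both cases $0\le\rho\le\kappa$. Bernoulli's inequality gives
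\[
\int_0^\infty(\kappa-\rho(v))\,dv\le\sum_k\tau_k\big[k\log A+k(k-1)\big]\le\frac1e\sum_{k\ge1}\frac{k+2}{6^k}<\frac14 .
\]
Integrate the inequality $\prod_i\rho(v_i)\ge\kappa^r-\kappa^{r-1}\sum_i(\kappa-\rho(v_i))$ over the simplex $v_1+\cdots+v_r=V$. For $r\ge2$, the result is
\[
\rho^{*r}(V)\ge\frac{\kappa^rV^{r-1}}{(r-1)!}\Big(1-\frac{r(r-1)}{4\kappa V}\Big).
\]
Let $\xi=\sqrt{\kappa V}$ be large, and keep only the terms with $\xi\le r\le\xi+\sqrt\xi$. For these the last factor is at least $\frac12$. By Stirling's formula,
\[
\frac{\rho^{*r}(V)}{r!}\ge\frac r{2V}\Big(\frac{\xi^r}{r!}\Big)^2\ge\frac{e^{2\xi}}{CV}.
\]
Thus, for large $V$, the density of $\mu$ is at least $C^{-1}V^{-3/4}e^{2\sqrt{\kappa V}}$.

Substituting this in (\ref{eq:kraft}) shows that $\int^\infty V^{-3/4}e^{-\omega((V/2)^{1/4})}dV$ is finite. With $V=2t^4$, this says that $\int^\infty e^{-\omega(t)}dt$ is finite. Since $\omega$ is nondecreasing, the series converges, a contradiction.
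\end{IEEEproof}

Taking $\omega=0$ shows that neither $2$ nor $\sqrt{8\kappa}$ can be lowered. Taking $\omega(x)=\log(1+x)+\log\log(e+x)$ shows that (\ref{eq:headline}) fails at $\epsilon=0$. Since $a<\tau$, the distinction between parts (i) and (ii) is also necessary.

\section{Universal Coding Near a Fixed Source}\label{sec:local}
The sources used in the converse change with $n$. We now fix a monotone $p$ and ask how much of the factor two it requires as $n$ grows. Define
\[
U(p)=\{q\text{ a monotone distribution}:\ p_i/2\le q_i\le2p_i\text{ for all }i\},\qquad
R_n(p)=\frac12\sum_{i\ge2}\log^+\frac{np_i}{i^2},
\]
where $\log^+=\max(\log,0)$. Roughly, monotonicity locates $\lambda_i$ to within $\lambda_i/i$, while the data locate it to within $\sqrt{\lambda_i}$. The sum $R_n$ pays for the difference in precision.

\begin{thm}\label{thm:local}
There is one sequence of codes such that, for every monotone $p$ with $0<H(p)<\infty$,
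\[
\sup_{q\in U(p)}\big[\E_q\ell_n(N)-H_n(q)\big]\le R_n(p)+o\big(H_n(p)\big),
\]
where the letters are i.i.d.\ with distribution $q$. For every such $p$ and every sequence of codes, the left side is at least $R_n(p)-o(H_n(p))$.
\end{thm}
\begin{IEEEproof}
For monotone $q$ of finite entropy, write $\lambda_i=nq_i$, $R=R_n(q)$ and $G=G(q)=\sum_{i\ge2}h(\lambda_i)$. Let $L$ be the largest $i\ge2$ with $\lambda_i\ge i^2$, or $L=1$ if there is none. By (\ref{eq:hlower}), $h(\lambda_i)\ge\frac12\log\lambda_i\ge\log i$ for $2\le i\le L$. Hence $R\le G$ and, for every $\delta>0$,
\begin{equation}\label{eq:Lsmall}
L+\sum_{i=2}^L|\log\log i|\le\delta G+C_\delta .
\end{equation}
Lemma~\ref{lem:entropy} gives $G\le H_n(q)+\frac12\log(1/q_1)+C$. In particular $H_n(p)\to\infty$, since $p_2>0$.

\emph{Achievability.}
For positive summable $(\mu_i)_{i\ge2}$, the function $-\sum_{i\ge2}\log\pi_{\mu_i}(x_i)$ is a code on $\K_n$. The true probability of $x$ is $\prod_{i\ge1}\pi_{\lambda_i}(x_i)/\pi_n(n)$, and $\pi_n(n)\ge1/(e\sqrt n)$. So, by (\ref{eq:hlower}), the redundancy of this code is at most
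\begin{equation}\label{eq:red}
\sum_{i\ge2}D_i+\tfrac12\log(1/q_1)+C,\qquad D_i=\lambda_i\log(\lambda_i/\mu_i)+\mu_i-\lambda_i .
\end{equation}

Fix $\delta\in(0,1)$. Choose $\eta,\gamma\in(0,1)$ with $\eta/h(\eta)\le\delta^2$ and $\gamma^2\le\delta h(\eta)$. Let $K$ be the largest $i\ge2$ with $\lambda_i\ge\eta$, or $K=1$ if there is none. Let $t=1+\lfloor\sum_{i>K}\lambda_i\rfloor$. Then $L\le K\le1+G/h(\eta)$, and concavity of $h$ gives $t\le1+\delta^2G$. Set
\[
r_i=\lceil\sqrt{\lambda_i}/\gamma\rceil,\quad\mu_i=(\gamma r_i)^2\quad(2\le i\le K),\qquad
\mu_{K+j}=\min(1,t/j)^{1+\delta}\quad(j\ge1).
\]
For $i\le K$, we have $D_i\le(\mu_i-\lambda_i)^2/\mu_i\le4\gamma^2$. For $i>K$, monotonicity gives $\mu_i\ge\lambda_i^{1+\delta}$, so $D_i\le\delta h(\lambda_i)+\mu_i$. Also $\sum_{i>K}\mu_i\le2t/\delta$. Altogether, $\sum_iD_i\le C\delta G+C_\delta$.

It remains to describe $\mu$. We use an integer code that spends $(1+\delta)\log(1+\Delta)+C_\delta$ nats on $\Delta\ge0$. The numbers $K$, $L$ and $t$ then cost at most $\delta G+C_\delta$.

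The monotone sequence $r_{L+1},\ldots,r_K$ is bounded by $M=\lceil(L+1)/\gamma\rceil$. There are at most $\binom{K+M}M\le\zeta^{-K}(1-\zeta)^{-M}$ such sequences, for any $\zeta\in(0,1)$. With $\zeta=e^{-\delta h(\eta)}$, their enumeration costs at most $\delta G+C_\delta L$.

For $2\le i\le L$, send the differences $\Delta_i=r_i-r_{i+1}$, with $r_{L+1}$ replaced by $1$ in this step. Put $t_i=\log(r_i/r_{i+1})$. Since $\Delta_i\le r_it_i$ and $r_i\ge i$,
\[
\log(1+\Delta_i)\le\log(r_i/i)+\log(1+it_i)\le\log(r_i/i)+\delta it_i+C_\delta .
\]
Summation by parts and $r_i\le2\sqrt{\lambda_i}/\gamma$ give
\[
\sum_{i=2}^Lit_i\le2\sum_{i=2}^L\log r_i\le2G+C_\delta L,\qquad
\sum_{i=2}^L\log(r_i/i)\le R+C_\delta L .
\]
So the differences cost at most $R+C\delta G+C_\delta L$. Applying (\ref{eq:Lsmall}) with a smaller parameter bounds each term $C_\delta L$ by $\delta G+C_\delta$.

Mix the codes in (\ref{eq:red}) according to these description lengths, and then mix over $\delta=1/2,1/3,\ldots$. The resulting code does not depend on $q$. For each such $\delta$, its redundancy is at most
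\[
R_n(q)+C\delta G(q)+\tfrac12\log(1/q_1)+C_\delta .
\]
For $q\in U(p)$, we have $q_1\ge p_1/2$, $G(q)\le2G(p)\le2H_n(p)+C_p$ and $R_n(q)\le R_n(p)+L$. Use (\ref{eq:Lsmall}) once more, let $n\to\infty$, and then let $\delta\to0$.

\emph{Converse.}
Partition $[0,p_1/2)$ into consecutive intervals $I_2,I_3,\ldots$ with lengths $w_i$ proportional to $1/(i\log^2i)$. Let the $T_i$ be independent and uniform on $I_i$. Put $q_i=p_i(1-T_i)$ for $i\ge2$, and give the remaining mass to $q_1$. Then $q\in U(p)$.

Averaged over $q$, the redundancy of any code is at least $I(T;N)$. By independence, this is at least $\sum_{i=2}^LI(T_i;N)$, where $L$ is now computed from $p$. The variable $nq_i$ is uniform on an interval of length $np_iw_i$, and $\E(nq_i-N_i)^2\le np_i$. The Gaussian bound on its conditional differential entropy gives
\[
I(T_i;N)\ge\log(np_iw_i)-\frac12\log\frac{np_i}a\ge\frac12\log\frac{np_i}{i^2}-2\log\log i-C_p .
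\]
Sum over $i$ and apply (\ref{eq:Lsmall}).
\end{IEEEproof}

The local expansion factor is therefore $1+R_n(p)/H_n(p)+o(1)$. For a finite support of size $k\ge2$, both $R_n$ and $H_n$ are asymptotic to $\frac{k-1}2\log n$, and we recover the doubling found in~\cite{VG}. For $p_i\propto i^{-\alpha}$ with $\alpha>1$, we have $H_n=\Theta(n^{1/\alpha})$ and $R_n=O(n^{1/(\alpha+2)})$, so the factor tends to one.

Log-normal tails give every value in between. Let $p_i\propto\exp(-\beta\log^2i)$ with $\beta>0$, and define $x$ by $np_1=e^{\beta x^2}$. Lemma~\ref{lem:entropy} gives $H_n=\frac12\sum_i\log^+(np_i)+O(e^x)$, which is asymptotic to $\beta xe^x$ by comparison with an integral. Likewise $R_n\sim\beta ye^y$, where $y>0$ solves $\beta y^2+2y=\beta x^2$. Since $y=x-1/\beta+o(1)$, the factor tends to $1+e^{-1/\beta}$.

\section{Concluding Comments: From Integers to Histograms}\label{sec:conclusion}

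\subsection{Codes for Integers and Sequences}
Comparing code length with entropy over all monotone distributions is the idea of Elias~\cite{Elias}. For one integer, Yan, Han and Zheng~\cite{YHZ} recently found the best ratio of expected length to $\max\{1,H\}$, in bits. That ratio is also close to two, but for a different reason: for one integer, the factor tends to one as the entropy grows. Foster, Stine and Wyner~\cite{FSW} bound the length for a block of integers by a linear function of the sequence entropy. Theorems~\ref{thm:ach} and~\ref{thm:conv} answer the corresponding question for multisets.

The closest predecessor of Theorem~\ref{thm:local} is Shamir's work~\cite{Shamir}. For monotone distributions on $k=o(n^{1/3})$ letters, it shows that each parameter costs about $\frac12\log(n/k^3)$. This is the size of the terms of $R_n$ when $p_i\approx1/k$ and $i\approx k$. Quantizing the probabilities and coding their differences is also taken from~\cite{Shamir}. For slowly varying envelopes $(f_i)$, where the sources need not be monotone, the minimax redundancy is asymptotic to $\frac12\sum_i\log^+(nf_i)$~\cite{BBG}. The use of Poisson counts follows~\cite{AJOS}.

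\subsection{Counting and Computation}
The growth $V^{-3/4}e^{2\sqrt{\kappa V}}$ in the converse has the form familiar from counting unordered factorizations of integers~\cite{ST}. The resemblance is natural, since the entropy constraint bounds a product of counts. Our codes are defined by normalized weights, and we make no claim about their running time. Practical multiset coders are developed in~\cite{Steinruecken,Severo}.

\subsection{Summary}
For monotone memoryless sources, universal coding of a multiset of entropy $H$ costs $2H+2\sqrt{H/(\pi e)}+\omega(H^{1/4})+O(1)$ nats, and a nondecreasing $\omega\ge0$ is achievable exactly when $\sum_je^{-\omega(j)}$ converges (Theorems~\ref{thm:ach} and~\ref{thm:conv}). For arbitrary sources on the positive integers, the same test applies with $H=H_n(\bar p)$ and second term $\sqrt{8\tau H}$. Near a fixed monotone source of finite positive entropy, the minimax redundancy is $R_n(p)+o(H_n(p))$ (Theorem~\ref{thm:local}).

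\end{document}
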